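\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{A multi-ring theorem for multi-component neural networks with blockwise rotation invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-10mm}

\begin{abstract}
By the Single-Ring Theorem, the limiting eigenvalue distribution of a rotation-invariant asymmetric random matrix is supported on one disk or one annulus. We find what replaces this theorem in a network with $m$ types of neurons, whose random synapses are invariant only under rotations within each type. We assume that $m$ is fixed, that each type makes up a positive fraction of the network, and that the singular values have a bounded logarithmic moment. The limiting distribution is given by a variational formula in $2m$ variables, and it is unchanged by a mean matrix of rank $o(N)$ and arbitrary norm. Our main result is that the mass outside any gap of this distribution is the total population fraction of some set of types. Hence there are at most $2^m-1$ rings, and we construct networks attaining this number for every $m$. If the blocks connecting different pairs of types are independent, invariant on both sides and of bounded second moment, the sharp bound drops to $m$.
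\end{abstract}

\section{Introduction}

The linear dynamics of a recurrent network of $N$ neurons is governed by its synaptic matrix $W$, which is commonly modelled as a random matrix \cite{scs}. Biological networks contain several types of neurons. Rajan and Abbott \cite{ra} treated two types with Gaussian synapses. Wei \cite{wei} allowed any finite number of types and correlated synapses by taking $W=J\Lambda+M$. Here $J$ has density proportional to $\exp(-N\tr V(JJ^T))$, the diagonal matrix $\Lambda$ contains the gains of the types, and $M$ is a rank-one mean. He argued by planar diagrams that $M$ does not affect the limiting density, calculated that density for Gaussian $J$, and asked whether the Single-Ring Theorem survives in such a network.

That theorem was discovered by Feinberg and Zee \cite{fz}. It says that the eigenvalues of a rotation-invariant matrix fill one disk or annulus, however many bands its singular values occupy. The limit was identified by Haagerup and Larsen \cite{hl}. Convergence was proved by Guionnet, Krishnapur and Zeitouni \cite{gkz}, under hypotheses that were later weakened or removed \cite{rv,bd,hz}. Low-rank perturbations are studied in \cite{bgr}, and in \cite{tao} for independent entries.

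The law of $J\Lambda$ is still invariant under left multiplication by every rotation of the $N$ neurons, and for this reason it has only one ring. The situation changes when the statistics of a synapse depend on the types of both neurons that it connects. Then only the rotations within each type remain as symmetries. This happens in the Gaussian model of Aljadeff, Stern and Sharpee \cite{ass}, and in its correlated version
\begin{align}\label{eq:V}
P(W)\propto\exp\Big(-N\sum_{i,j=1}^m\tr V_{ij}(W_{ij}W_{ij}^T)\Big),
\end{align}
where the block $W_{ij}$ contains the synapses from type $j$ to type $i$.

For independent entries with variances comparable to $1/N$, the spectrum is a disk \cite{aek,chnr}. Less is known for correlated synapses. Related operators are studied in free probability \cite{bdy}, and a replica formalism for block matrices is developed in \cite{bou}. Feinberg, Riser, Scalettar and Zee \cite{frsz} stress that the single ring can break when the random rotation does not explore the whole group, and they observe the breakdown numerically in a model that favours normal matrices. To our knowledge, no general bound on the number of rings was known for any $m\ge2$.

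It is natural to guess that the answer is $m$. Uncoupled populations give one ring each, and coupling might be expected only to merge rings. In section 2 we show that this guess is wrong. Under a logarithmic moment bound, the largest possible number of rings is $2^m-1$. The upper bound comes from a quantization rule for the fraction of eigenvalues outside a gap. We also give a formula for the limiting distribution, prove that it is independent of a mean of rank $o(N)$, and, under additional boundedness assumptions, locate all the ring boundaries. In section 3 we show that the guess is right for independent blocks of bounded second moment, as in Eq.\eqref{eq:V}. Section 4 contains remarks, and the longer proofs are in the appendices.

Our method starts from the mean square of the characteristic polynomial. For one unitary block this was calculated, and compared with limiting densities, by Fyodorov and Khoruzhenko \cite{fk}. We evaluate it through the capacity of Gurvits \cite{gur}. Capacities also describe the Fuglede--Kadison determinants of matrix semicircular elements, as shown by Mai and Speicher \cite{ms}; see also \cite{kar}.

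\section{Synaptic strength of correlated blocks}

Fix $m$. Let there be $N_j$ neurons of type $j$, where $\sum_jN_j=N$ and $N_j/N\to f_j>0$. Let $E_j$ be the projection onto these neurons. For $S\subset\{1,\dots,m\}$ put $E_S=\sum_{j\in S}E_j$ and $f(S)=\sum_{j\in S}f_j$. The synaptic matrix is
\begin{align}\label{eq:W}
W=UA+M,\qquad U=\diag(U_1,\dots,U_m).
\end{align}
The $U_j$ are independent and Haar distributed, either all on $O(N_j)$ (the real case) or all on $U(N_j)$ (the complex case). Averages over $U$ are written $\langle\cdots\rangle$. The $N\times N$ matrices $A$ and $M$ are deterministic, and we assume throughout that
\begin{align}\label{eq:H}
\sup_N\frac1N\log\det(1+A^*A)<\infty,\qquad \mathrm{rank}\,M=o(N).
\end{align}
No balance condition and no bound on $\|M\|$ is imposed. Let $\rho_W$ be the empirical distribution of the eigenvalues of $W$.

For $\bp\in[0,1]^m$ put $q_j=1-p_j$, $P=\sum_jp_jE_j$ and $Q=1-P$. Let $D=\sum_jd_jE_j$ with $d_j>0$. For two $N\times N$ matrices $A,B$ define
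\begin{align}\label{eq:cap}
\cC_\bp(A,B)=\inf_{D}\frac{\det(A^*PDA+B^*QDB)}{\det D},\qquad
\cC(A,B)=\sup_{\bp}\cC_\bp(A,B).
\end{align}
Identifying scalars with multiples of the identity, put
\[
R_A(s)=\frac1N\log\cC(A,e^{s/2}).
\]

\begin{theorem}\label{th:law}
The function $R_A$ is convex, and $\nu_A\{|z|^2\le e^s\}=R_A'(s+)$ defines a rotation-invariant probability measure $\nu_A$. Under Eq.\eqref{eq:H} these measures are tight, and
\[
\int\varphi\,d\rho_W-\int\varphi\,d\nu_A\to0\quad\text{in probability}
\]
for every bounded continuous $\varphi$. In particular, $M$ has no effect on the limit.
\end{theorem}

This is proved in appendices A, D and E. We call any subsequential weak limit $\nu$ of $\nu_A$ a \emph{limiting spectrum}. A \emph{ring} is a connected component of its support. It may be an annulus, a disk, a circle or the origin, and it may be unbounded. A \emph{gap} is a maximal open interval of radii $r>0$ for which the circle $|z|=r$ misses the support.

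\begin{theorem}[Multi-ring theorem]\label{th:ring}
(a) Assume Eq.\eqref{eq:H}. If $r$ lies in a gap of a limiting spectrum $\nu$, then
\begin{align}\label{eq:label}
\nu\{|z|>r\}=f(S)\quad\text{for some }S\subset\{1,\dots,m\}.
\end{align}
Hence $\nu$ has at most $2^m-1$ rings, and at most $m$ rings if all $f_j$ are equal.

(b) For every $m$ there are fractions $f_j$ and a norm-bounded sequence of real matrices $A$ whose limiting spectrum has exactly $2^m-1$ rings.
\end{theorem}

The model covers every random matrix $J$ whose law is invariant under $J\mapsto UJ$, provided $N^{-1}\log\det(1+J^*J)$ is bounded by a constant with probability tending to one. Indeed, Theorem \ref{th:law} holds for all deterministic sequences, so it is uniform over matrices $A$ with a given bound, and we may condition on $A=J$. If $\rho_{J+M}$ converges in probability to a deterministic measure, then $\nu_J$ converges to it along suitable realizations. That measure is therefore a limiting spectrum.

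We now explain the origin of Eq.\eqref{eq:label}. For a block diagonal matrix $X$, the Cauchy--Binet formula gives
\begin{align}\label{eq:CB}
h(X):=\det(B-XA)=\sum_{I,J}\alpha_{IJ}\det X_{IJ},\qquad
\alpha_{IJ}=\pm\det\begin{pmatrix}B_{I^c}\\A_J\end{pmatrix}.
\end{align}
Here $A_J$ consists of the rows of $A$ indexed by $J$, and the sets $I,J$ contain the same number $k_j$ of neurons of type $j$. Let $h_\bk$ be the part of this sum with given $\bk=(k_1,\dots,k_m)$, and let $c_\bk(A,B)$ be the corresponding sum of $|\alpha_{IJ}|^2$. Write $|\bk|=\sum_jk_j$ and $\binom{\bN}{\bk}=\prod_j\binom{N_j}{k_j}$.

Distinct minors of $U$ are orthogonal, as one sees by changing the sign of a row or a column. By permutation symmetry their mean square is $\binom{\bN}{\bk}^{-1}$. Thus
\begin{align}\label{eq:second}
\langle|h(U)|^2\rangle=\sum_\bk w_\bk(A,B),\qquad
w_\bk=\langle|h_\bk(U)|^2\rangle=\binom{\bN}{\bk}^{-1}c_\bk .
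\end{align}
Appendix A shows that $R_A(s)=N^{-1}\log\max_\bk w_\bk(A,e^{s/2})+o(1)$. The main point is that, in a gap, there is a dominant term which uses each type either fully or not at all.

\begin{proposition}\label{pr:gap}
Assume Eq.\eqref{eq:H}. Suppose that $R_A\to R$ and that $R$ is affine on an open interval $\mathcal I$. Along a subsequence there are a set $S$ and vectors $\bk$ such that $k_j/N_j\to1$ for $j\in S$, $k_j/N_j\to0$ for $j\notin S$, and
\[
\frac1N\log w_\bk(A,e^{s/2})\to R(s)\qquad(s\in\mathcal I).
\]
\end{proposition}

The proof is in appendix B. To deduce Theorem \ref{th:ring}(a), pass to a subsequence along which the locally bounded convex functions $R_A$ converge to some $R$. Then $\nu\{|z|^2\le e^s\}=R'(s+)$, so the gaps correspond to the maximal open intervals on which $R$ is affine. Since $w_\bk(A,r)=r^{2(N-|\bk|)}w_\bk(A,1)$, the slope on such an interval is $1-f(S)$. This is Eq.\eqref{eq:label}.

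Different gaps have different masses outside them, and for a gap between two rings this mass lies strictly between $0$ and $1$. There are at most $2^m-2$ such values of $f(S)$, and $m-1$ if all $f_j$ are equal. This proves (a).

Next we locate the gaps. Fix $S$ and write $A$ in block form, with index $S$ for the types in $S$ and index $C$ for the others. If $A_{SS}$ is invertible, define
\begin{align}\label{eq:pivot}
\hat A=\begin{pmatrix} rA_{SS}^{-1}&-A_{SS}^{-1}A_{SC}\\
A_{CS}A_{SS}^{-1}&r^{-1}(A_{CC}-A_{CS}A_{SS}^{-1}A_{SC})\end{pmatrix},\qquad
T^S_{ij}(r)=\lim_{N\to\infty}\frac{\|E_i\hat AE_j\|_{HS}^2}{N_i}.
\end{align}
The matrix $\hat A$ is the principal pivot transform: it maps $(y_S,x_C)$ to $(x_S,y_C)$ whenever $y=Ax/r$. Let $\lambda(T)$ denote the Perron eigenvalue of a nonnegative matrix $T$.

\begin{theorem}\label{th:edge}
Suppose that $\|A\|$ and $\|A_{SS}^{-1}\|$ are bounded and that the limits in Eq.\eqref{eq:pivot} exist. Then $\{r>0:\lambda(T^S(r))\le1\}$ is an interval. Its interior, if not empty, is a gap of every limiting spectrum, with mass $f(S)$ outside it. If these assumptions hold for all $S$, there are no other gaps.
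\end{theorem}

The proof is in appendix C. The choice $S=\emptyset$ gives the formula for the outer radius found for Gaussian networks in \cite{wei,ass}. For $m=1$, the two choices of $S$ give the two radii of \cite{hl}.

We can now prove Theorem \ref{th:ring}(b). We construct by induction a fixed real matrix $a$, with types of sizes $n_1,\dots,n_m$, having two properties:
\begin{enumerate}
\item[(i)] the $2^m$ subset sums of the $n_j$ are distinct;
\item[(ii)] for each $S$, the block $a_{SS}$ is invertible and $\lambda(T^S(r_S))<1$ for some $r_S$.
\end{enumerate}
This is enough. For $A=a\otimes I$ the matrices $T^S$ and the measure $\nu_A$ do not depend on the size of $I$. Theorem \ref{th:edge} gives $2^m$ different gaps, and hence $2^m-1$ rings.

For $m=1$ take $a=(1)$. Given $a$ of size $n$ with $m$ types, multiply $a$ and all the $r_S$ by a constant so that every $r_S>1$. Put
\begin{align}\label{eq:double}
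a'=\begin{pmatrix}a&I_n&0\\I_n-a^2&-a&0\\0&0&I_k\end{pmatrix},
\end{align}
and let the last $n+k$ coordinates form type $m+1$. Property (i) holds for $k\ge1$.

Let $S\subset\{1,\dots,m\}$ and let $k\to\infty$. The upper left $m\times m$ block of the new matrix $T^S(r_S)$ is the old one, and the other entries of its first $m$ rows do not depend on $k$. Its last row tends to $(0,\dots,0,r_S^{-2})$. So its Perron eigenvalue is less than $1$ for large $k$.

It remains to treat the sets containing $m+1$. Each of them is the complement $S'$, in $\{1,\dots,m+1\}$, of a set $S$ as above. Direct multiplication shows that $(a')^2=1$. By Jacobi's identity for complementary minors, $a'_{S'S'}$ is invertible. Moreover $y=a'x/r$ is equivalent to $x=ra'y$, so the pivot transforms for $(S,r)$ and $(S',1/r)$ are the same matrix. Hence $T^{S'}(1/r_S)=T^S(r_S)$, and (ii) holds for $a'$. This completes the proof of Theorem \ref{th:ring}.

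As an example with two types, take $f=(\frac13,\frac23)$ and
\[
A=\begin{pmatrix}2&1&0\\-3&-2&0\\0&0&1\end{pmatrix}\otimes I_{N/3},\quad
T^\emptyset=\frac1{r^2}\begin{pmatrix}4&1\\9/2&5/2\end{pmatrix},\quad
T^{\{1\}}=\begin{pmatrix}r^2/4&1/4\\9/8&5/(8r^2)\end{pmatrix}.
\]
These matrices give the gaps $r^2>11/2$ and $1<r^2<5/2$. The other two gaps follow from $r\mapsto1/r$. The spectrum therefore consists of three rings, each of mass $1/3$:
\[
\tfrac2{11}\le|z|^2\le\tfrac25,\qquad |z|=1,\qquad \tfrac52\le|z|^2\le\tfrac{11}2 .
\]

Finally, the matrix $J\Lambda+M$ of \cite{wei} is the case $m=1$, $A=J\Lambda$, whatever the number of different gains in $\Lambda$. Under the moment bound above, any deterministic limit is a single ring, and it is the same for every $M$ of rank $o(N)$. Here $R_A(s)=\max_pN^{-1}\log\det(pA^*A+(1-p)e^s)$, which is a form of the Haagerup--Larsen formula. For $M=0$ this is the usual Single-Ring Theorem applied to the singular values of $J\Lambda$; see also \cite{bp}.

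\section{Synaptic strength of independent blocks}

In this section $W=X+M$, where the blocks of $X$ are
\begin{align}\label{eq:ind}
X_{ij}=U_{ij}\Lambda_{ij}V_{ij},\qquad \tr\Lambda_{ij}^*\Lambda_{ij}=O(N).
\end{align}
The $\Lambda_{ij}$ are deterministic $N_i\times N_j$ matrices. The $U_{ij}$ and $V_{ij}$ are independent Haar matrices of sizes $N_i$ and $N_j$, all orthogonal or all unitary. The ensemble in Eq.\eqref{eq:V} has this product form once the singular values of its blocks are fixed. As before, $\mathrm{rank}\,M=o(N)$.

\begin{theorem}\label{th:ind}
For the model in Eq.\eqref{eq:ind}, every subsequence has a further subsequence along which $\rho_W$ converges weakly in probability to a deterministic rotation-invariant probability measure that does not depend on $M$. Every such limit has at most $m$ rings.
\end{theorem}

The bound is attained by $\Lambda_{jj}=jI$ and $\Lambda_{ij}=0$ for $i\ne j$. We prove the theorem in three steps.

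Step 1. The law of $X$ is invariant under $X\mapsto UX$, so Theorem \ref{th:law} allows us to set $M=0$. Write $X=\mathcal{LU}\Lambda\mathcal{VR}$, where $\mathcal U,\Lambda,\mathcal V$ are the direct sums of the $U_{ij},\Lambda_{ij},V_{ij}$, and $(\mathcal Rx)_{ij}=x_j$, $(\mathcal Ly)_i=\sum_jy_{ij}$. Define
\[
\tilde W=\begin{pmatrix}\mathcal V&0\\0&\mathcal U\end{pmatrix}
\begin{pmatrix}0&\mathcal{RL}\\ \Lambda&0\end{pmatrix},\qquad\text{so that}\qquad
\det(\zeta-\tilde W)=\zeta^{2(m-1)N}\det(\zeta^2-X).
\]
The matrix $\tilde W$ has the form of Eq.\eqref{eq:W} with $2m^2$ types, and it satisfies Eq.\eqref{eq:H}. The image of $\rho_{\tilde W}$ under $\zeta\mapsto\zeta^2$ is $(1-1/m)\delta_0+\rho_X/m$. So Theorem \ref{th:law} gives the subsequential limits $\nu$, and Theorem \ref{th:ring} shows that they have finitely many gaps.

Step 2. Consider the part of $\det(z-X)$ of degree $k_{ij}$ in each block $X_{ij}$. It has degree $k_{ij}$ in both $U_{ij}$ and $V_{ij}$. It vanishes unless $\bk=(k_{ij})$ is a \emph{circulation}, by which we mean
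\[
k_i:=\sum_jk_{ij}=\sum_jk_{ji}\le N_i\quad\text{for all }i.
\]
In that case it is a sum of terms $\pm z^{N-|\bk|}\prod_{i,j}\det(X_{ij})_{I_{ij}J_{ij}}$, where for each $i$ the sets $(I_{ij})_j$ and $(J_{ji})_j$ are two partitions of the same $k_i$ neurons. These terms are orthogonal. The mean square at $|z|=r$ is therefore $r^{2(N-|\bk|)}v_\bk$, with
\begin{align}\label{eq:flow}
v_\bk=\prod_i\binom{N_i}{k_i}(k_i!)^2\ \prod_{i,j}
\frac{e_{k_{ij}}(\Lambda_{ij}^*\Lambda_{ij})}{(k_{ij}!)^2\binom{N_i}{k_{ij}}\binom{N_j}{k_{ij}}}.
\end{align}
Here $e_k$ is the $k$-th elementary symmetric function of the eigenvalues.

Let $r$ lie in a gap of $\nu$, and apply Proposition \ref{pr:gap} to $\tilde W$. Along a subsequence we obtain a circulation which maximizes $r^{-2|\bk|}v_\bk$ up to a factor $e^{o(N)}$, and for which each of $k_{ij}/N_i$ and $k_{ij}/N_j$ tends to $0$ or $1$. In particular, $k_{ij}=o(N)$ whenever $f_i\ne f_j$.

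We may assume that these $k_{ij}$ vanish. To see this, repeatedly subtract a unit flow around a simple cycle through such an edge. This lowers $|\bk|$ by $o(N)$. The binomial and multinomial coefficients in Eq.\eqref{eq:flow} change by factors $e^{o(N)}$. Also $e_k\le e_{k-l}\,e_1^l/l!\le e^{o(N)}e_{k-l}$ for $l=o(N)$, because $e_1=O(N)$. So the new circulation is still nearly maximal.

Step 3. Group the types into classes $c$ with a common fraction $f_c$. Then $\bk=\sum_c\bk_c$, where $\bk_c$ is a circulation inside the class $c$, and $v_\bk=\prod_cv_{\bk_c}$. Hence each $\bk_c$ is nearly maximal among the circulations in its class. Moreover $|\bk_c|/N\to n_cf_c$ for an integer $n_c$ between $0$ and the number of types in $c$. The mass outside the gap is $\sum_cn_cf_c$.

Let $r'<r$ lie in another gap, with circulation $\bk'$ and integers $n_c'$. Compare $\bk_c$ with $\bk_c'$ at both radii and multiply the two inequalities. This gives
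\[
(r/r')^{2(|\bk_c'|-|\bk_c|)}\ge e^{-o(N)},
\]
so $n_c'\ge n_c$ for every $c$. The masses outside the two gaps differ, so $\sum_cn_c'>\sum_cn_c$. For a gap between two rings this sum lies in $\{1,\dots,m-1\}$. There are therefore at most $m$ rings, and the proof is complete.

\section{Discussion}

For networks with blockwise rotation invariance and a bounded logarithmic moment, the Single-Ring Theorem is the first case of a quantization rule. A gap can open only where the fraction of eigenvalues outside it equals the fraction of neurons in some set of types. With one type the only possible fractions are $0$ and $1$, so there is one ring.

The rule can be read in the opposite direction. Within this class of models, a limiting spectrum with $n$ rings requires at least $\log_2(n+1)$ types, and each gap reveals a sum of population fractions. More than $m$ rings rule out the independent blocks of section 3.

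Our results concern limiting distributions. They do not exclude $o(N)$ eigenvalues in the gaps, and a large mean does create such outliers \cite{ra,tao}. The construction in Eq.\eqref{eq:double} also chooses the population sizes. We have not determined the largest number of rings for general prescribed fractions $f_j$.

\section*{Appendix}
\appendix

Below, $c$ and $C$ denote positive constants independent of $N$, and $\mathbf 1=(1,\dots,1)$.

\section{}
In this section we relate the capacity to the second moment and prove the deterministic statements in Theorem \ref{th:law}.

Step 1. Gurvits' theorem \cite{gur} says that, for positive semidefinite $N\times N$ matrices $H_1,\dots,H_N$, the coefficient of $x_1\cdots x_N$ in $\det\sum_ix_iH_i$ is at least
\[
\frac{N!}{N^N}\ \inf_{x_i>0}\frac{\det\sum_ix_iH_i}{x_1\cdots x_N}.
\]
Apply it to $m$ matrices, with $H_j$ repeated $N_j$ times. Let $\beta$ be the coefficient of $\prod_jd_j^{N_j}$ in $\det\sum_jd_jH_j$, and let $\beta'=\inf_D\det(\sum_jd_jH_j)/\det D$. By the arithmetic-geometric mean inequality within each group, $\beta\ge N!N^{-N}\prod_j(N_j^{N_j}/N_j!)\,\beta'$. All coefficients are nonnegative, so Stirling's formula gives
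\begin{align}\label{eq:gur}
\beta\le\beta'\le(3N)^m\beta.
\end{align}
Let $b_\bp(\bk)=\binom{\bN}{\bk}\prod_jp_j^{k_j}q_j^{N_j-k_j}$ be the product of binomial distributions. For the determinant in Eq.\eqref{eq:cap}, the Cauchy--Binet formula gives $\beta=\sum_\bk w_\bk b_\bp(\bk)$. Hence
\begin{align}\label{eq:bin}
\sum_\bk w_\bk b_\bp(\bk)\le\cC_\bp\le(3N)^m\sum_\bk w_\bk b_\bp(\bk).
\end{align}
Since $b_\bp(\bk)\le1$ and $\int b_\bp(\bk)\,d\bp=\prod_j(N_j+1)^{-1}$, the quantities $\cC$ and $\sum_\bk w_\bk$ agree up to a factor $(3N)^m$. Monotonicity of the determinant also gives
\begin{align}\label{eq:interior}
\cC_{(1-2\delta)\bp+\delta\mathbf 1}\ge(1-2\delta)^N\cC_\bp,\qquad 0<\delta<\tfrac12 .
\end{align}
So the supremum over $\bp$ may be taken over the open cube.

Step 2. Suppose that the $2N\times N$ matrix $\binom AB$ has rank $N$. Let $a,b$ run over the $2m$ indices $j,\bar j$, and put $H_j=A^*E_jA$ and $H_{\bar j}=B^*E_jB$. For $x\in\mathbb R^{2m}$ define
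\[
\Sigma=\sum_ae^{x_a}H_a,\qquad F(x)=\log\det\Sigma,\qquad K_a=e^{x_a}\Sigma^{-1/2}H_a\Sigma^{-1/2}.
\]
Then $K_a\ge0$, $\sum_aK_a=1$, and $K_j,K_{\bar j}$ have rank at most $N_j$. With $\omega_{ab}=\tr K_aK_b\ge0$, differentiation gives
\begin{align}\label{eq:lap}
\partial_aF=\tr K_a,\qquad \sum_b\ell_b\,\partial_a\partial_bF=\sum_b\omega_{ab}(\ell_a-\ell_b).
\end{align}
The Hessian form of $F$ is thus
\[
\mathcal Q(\ell)=\frac12\sum_{a,b}\omega_{ab}(\ell_a-\ell_b)^2
=\sum_a\ell_a^2\,\tr K_a-\tr\Big(\sum_a\ell_aK_a\Big)^2,
\]
and $0\le\mathcal Q(\ell)\le N\|\ell\|^2$. List the unbarred coordinates first, and define
\begin{align}\label{eq:G}
G_{A,B}(\bu)=\frac1N\inf_{\phi\in\mathbb R^m}\Big[F(\phi+\bu,\phi)-\sum_jN_j\phi_j\Big],\qquad
Z_{A,B}(\bu)=\sum_\bk c_\bk e^{\bk\cdot\bu}.
\end{align}
By Eq.\eqref{eq:gur}, $Z_{A,B}\le e^{NG_{A,B}}\le(3N)^mZ_{A,B}$.

Take $B=1$. Then $0\le NG_{A,1}(\bu)\le\log\det(1+e^{\max_ju_j}A^*A)$. The function $G_{A,1}$ is convex, as a partial infimum of a convex function. The function $G_{A,1}-\|\bu\|^2/2$ is concave, as an infimum of concave functions. Rescaling $D$ in Eq.\eqref{eq:cap} gives
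\begin{align}\label{eq:CG}
\frac1N\log\cC_\bp(A,e^{s/2})=s+G_{A,1}(\bu-s\mathbf 1)+\sum_j\frac{N_j}N\log q_j,\qquad e^{u_j}=\frac{p_j}{q_j}.
\end{align}
So $R_A$ is convex. By Eq.\eqref{eq:cap}, $R_A$ is nondecreasing, $R_A(s)-s$ is nonincreasing, and
\begin{align}\label{eq:Rbound}
0\le R_A(s)-s\le\frac1N\log\det(1+e^{-s}A^*A).
\end{align}
It follows that $\nu_A$ is a probability measure and that
\[
R_A(\log|z|^2)=\int\log\max(|z|^2,|\zeta|^2)\,d\nu_A(\zeta)=\int\log|z-\zeta|^2\,d\nu_A(\zeta).
\]
Taking $|z|=1$ and using Eq.\eqref{eq:H} proves tightness.

Step 3. Call $(A,B)$ \emph{generic} if all $N\times N$ minors of $\binom AB$ are nonzero. In that case $e^{F(\phi+\bu,\phi)}$ is a sum, with positive coefficients, of the terms $e^{\mathbf n\cdot\phi}$ over all integer vectors with $0\le n_j\le2N_j$ and $|\mathbf n|=N$. As for any finite exponential family, the gradient
\[
\mathbf n(\phi)=(\tr K_j+\tr K_{\bar j})_{j}
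\]
is a diffeomorphism from $\mathbb R^m/\mathbb R\mathbf 1$ onto the relative interior of the convex hull of these vectors. This set contains $\bN=(N_1,\dots,N_m)$. So the infimum in Eq.\eqref{eq:G} is attained where $\mathbf n(\phi)=\bN$, and $G_{A,B}$ is smooth. At the minimizer,
\begin{align}\label{eq:der}
N\partial_jG_{A,B}=\tr K_j,\qquad
N\sum_{i,j}\partial_i\partial_jG_{A,B}=\min_{\psi\in\mathbb R^m}\mathcal Q(\psi+\mathbf 1,\psi).
\end{align}

\section{}
In this section we prove Proposition \ref{pr:gap}. We pass to subsequences without further mention.

Step 1. We may assume that $(A,1)$ is generic. Indeed, an arbitrarily small perturbation of $A$ achieves this. We choose one that preserves Eq.\eqref{eq:H} and changes each $c_\bk(A,1)$ by less than $e^{-N^2}$. Since $c_{\mathbf 0}=1$, neither the hypothesis nor the conclusion is affected.

Define
\[
\tilde R(s)=\max_{\bp\in(0,1)^m}\frac1N\log\Big(\cC_\bp(A,e^{s/2})\prod_jp_jq_j\Big).
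\]
The maximum is attained because the last factor vanishes on the boundary. By Eq.\eqref{eq:interior} with $\delta=1/N$, we have $\tilde R\to R$. By Eq.\eqref{eq:CG}, $\tilde R$ is convex.

The increase of $\tilde R'$ over a fixed compact subinterval of $\mathcal I$ therefore tends to zero. So that subinterval contains points $s=s_N$ at which $\tilde R$ has a second order Taylor expansion with $\tilde R''(s_N)\to0$. Let $\bp$ be a maximizer at $s_N$. We may assume that $s_N\to s_*\in\mathcal I$ and $\bp\to\bp^*$.

Evaluate $\phi$, $\Sigma$ and the $K_a$ at the minimizer defining $G_{A,1}(\bu-s_N\mathbf 1)$. Stationarity in $\bu$ and in $\phi$ gives
\begin{align}\label{eq:stat}
\tr K_j=(N_j+2)p_j-1,\qquad \tr K_{\bar j}=(N_j+2)q_j-1.
\end{align}
With $\bp$ held fixed, the maximized expression is a smooth function of $s$ that touches $\tilde R$ from below at $s_N$. Its second derivative there is at most $\tilde R''(s_N)$. By Eq.\eqref{eq:der}, there is $\psi\in\mathbb R^m$ with
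\begin{align}\label{eq:small}
\sum_{i,j}(\psi_i+1-\psi_j)^2\,\tr K_iK_{\bar j}=o(N).
\end{align}

Step 2. We claim that $\bp^*\in\{0,1\}^m$. Suppose instead that $L=\{j:0<p_j^*<1\}$ is not empty. Put
\[
N_L=\sum_{j\in L}N_j,\qquad \Gamma=\sum_{j\in L}(K_j+K_{\bar j}),\qquad \Gamma_0=\sum_{j\in L}K_{\bar j}.
\]
Choose $i\in L$ with the largest $\psi_i$. Then Eq.\eqref{eq:small} gives
\begin{align}\label{eq:orth}
\tr K_i\Gamma_0=o(N).
\end{align}
We will show that $K_i$ essentially lives on a subspace on which $\Gamma_0$ is nondegenerate, which contradicts Eq.\eqref{eq:orth}.

Consider the matrices $K_j$ with $p_j^*=1$ and $K_{\bar j}$ with $p_j^*=0$. Their ranks add up to at most $N-N_L$. Let $\Pi$ be the orthogonal projection onto an $N_L$-dimensional subspace of their common kernel. By Eq.\eqref{eq:stat}, the other terms of $1-\Gamma$ have trace $o(N)$, so $\tr\Pi(1-\Gamma)=o(N)$. Since $\tr\Gamma=N_L=\tr\Pi$, this is the same as
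\begin{align}\label{eq:Pi}
\tr(1-\Pi)\Gamma=o(N).
\end{align}

Step 3. Let $Y=(\sum_je^{\phi_j}q_j^{-1}E_j)^{1/2}\,\Sigma^{-1/2}$, so that $K_{\bar j}=q_jY^*E_jY$. By Eqs.\eqref{eq:stat}, \eqref{eq:CG}, \eqref{eq:Rbound} and \eqref{eq:H},
\[
\tr Y^*Y\le N+2m,\qquad \det Y^*Y=e^{Ns_N}/\cC_\bp(A,e^{s_N/2})\ge e^{-CN}.
\]
So for $0<\delta<1$, at most $CN/\log(1/\delta)$ eigenvalues of $YY^*$ are less than $\delta$. By interlacing, the same is true of the principal block of $YY^*$ belonging to $L$. The eigenvalues of this block are the nonzero eigenvalues of $Y^*E_LY$, and $\Gamma_0\ge cY^*E_LY$.

Let $\Pi_\delta$ be the spectral projection of $\Gamma_0$ on $[\delta,1]$. We have shown that $\tr\Pi_\delta\ge N_L-\epsilon(\delta)N$, where $\epsilon(\delta)\to0$ as $\delta\to0$. Since $\delta\Pi_\delta\le\Gamma_0\le\Gamma$, Eq.\eqref{eq:Pi} gives
\[
\|\Pi-\Pi_\delta\|_{HS}^2=\tr\Pi-\tr\Pi_\delta+2\,\tr(1-\Pi)\Pi_\delta\le\epsilon(\delta)N+o(N).
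\]
Now use $K_i\le\Gamma\le1$, Eqs.\eqref{eq:orth} and \eqref{eq:Pi}, and the Cauchy--Schwarz inequality:
\[
\tr K_i=\tr K_i(1-\Pi)+\tr K_i(\Pi-\Pi_\delta)+\tr K_i\Pi_\delta\le\sqrt{\epsilon(\delta)}\,N+o(N).
\]
Since $\delta$ is arbitrary, Eq.\eqref{eq:stat} gives $p_i^*=0$. This contradicts $i\in L$ and proves the claim.

Step 4. Let $\bk$ index the largest term in Eq.\eqref{eq:bin}, for $B=e^{s_N/2}$ and our maximizer $\bp$. Then $w_\bk b_\bp(\bk)=e^{N(R(s_*)+o(1))}$, while $w_\bk\le e^{N(R(s_*)+o(1))}$ and $b_\bp(\bk)\le1$. Hence $N^{-1}\log w_\bk\to R(s_*)$ and $b_\bp(\bk)=e^{-o(N)}$. By Hoeffding's inequality, $k_j/N_j\to p_j^*$.

The functions $N^{-1}\log w_\bk(A,e^{s/2})$ converge to an affine function of $s$. It lies below $R$ and touches $R$ at $s_*$, so it equals $R$ on $\mathcal I$. This completes the proof.

\section{}
In this section we prove Theorem \ref{th:edge}. Write $s=\log r^2$ and $T=T^S(r)$.

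Step 1. Exchange the rows of $A$ and $rI$ that belong to the types in $S$. This produces $A'=rE_S+(1-E_S)A$ and $B'=E_SA+r(1-E_S)$, and $\hat A=A'(B')^{-1}$. In Eq.\eqref{eq:cap} the exchange only replaces $p_j$ by $q_j$ for $j\in S$. Hence
\[
\cC(A,r)=|\det B'|^2\,\cC(\hat A,1),\qquad \cC(\hat A,1)\ge\cC_{\mathbf 0}(\hat A,1)=1.
\]
Given a limiting spectrum, pass to a subsequence along which $R_A\to R$ and $N^{-1}\log|\det B'|^2$ converges to an affine function $L_S(s)$. The slope of $L_S$ is $1-f(S)$. The function $R-L_S$ is convex and nonnegative. Its zero set is therefore an interval, whose interior, if not empty, is a gap. We show that this zero set is given by $\lambda(T)\le1$.

Step 2. Let $\lambda(T)\le1$ and $\epsilon>0$. The vector $y=(1+\epsilon-T)^{-1}\mathbf 1$ is positive and satisfies $Ty<(1+\epsilon)y$. Take $d_j=1/y_j$. The arithmetic-geometric mean inequality for eigenvalues gives, uniformly in $\bp$,
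\[
\cC_\bp(\hat A,1)^{1/N}\le\sum_i\frac{N_i}N\Big(p_i\frac{(Ty)_i}{y_i}+q_i\Big)+o(1)\le1+\epsilon+o(1).
\]
So $R(s)=L_S(s)$.

Step 3. Let $\lambda=\lambda(T)>1$. Choose a set $V$ of types on which $T$ is irreducible with Perron eigenvalue $\lambda$. Let $x,y>0$ be the left and right Perron vectors on $V$, with $\sum_ix_iy_i=1$. The weights $x_iT_{ij}y_j/\lambda$ add up to one and have equal marginals. Jensen's inequality then gives the bound of Friedland and Karlin \cite{frk},
\begin{align}\label{eq:FK}
\sum_{i,j\in V}x_iy_iT_{ij}\frac{d_i}{d_j}=\sum_{i,j\in V}x_iT_{ij}y_j\,\frac{y_id_i}{y_jd_j}\ge\lambda .
\end{align}
Take $p_i=\epsilon x_iy_iN/N_i$ on $V$ and $p_i=0$ elsewhere.

For any matrix $Z$, $\det(1+Z^*Z)$ is the sum of the squared moduli of its minors. It does not increase when rows or columns are shrunk or deleted. Hence
\[
\cC_\bp(\hat A,1)\ge\det Q\ \inf_D\det(1+Z^*Z),\qquad Z=(PD)^{1/2}\hat AD^{-1/2}.
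\]
Fix $\Theta\ge1$ such that $\Theta x_iy_iT_{ij}\ge\lambda$ whenever $i,j\in V$ and $T_{ij}>0$. If $d_i/d_j>\Theta$ for one such pair, keep only the block $Z_{ij}$ and shrink it so that $d_i/d_j$ is replaced by $\Theta$. Otherwise irreducibility gives $d_i/d_j\le\Theta^m$ throughout $V$, and we keep the block $Z_{VV}$ and use Eq.\eqref{eq:FK}.

In both cases the remaining matrix has squared operator norm $O(\epsilon)$ and squared Hilbert--Schmidt norm at least $(\epsilon\lambda-o(1))N$. Using $\log(1+t)\ge t-t^2$ and $N^{-1}\log\det Q=-\epsilon+O(\epsilon^2)$, we obtain
\[
R(s)-L_S(s)\ge\epsilon(\lambda-1)-O(\epsilon^2).
\]
This is positive for small $\epsilon$.

Step 4. Suppose the assumptions hold for all $S$. Given a gap, take $S$ and $\bk$ from Proposition \ref{pr:gap}. The coefficients $\alpha_{IJ}$ in $c_\bk(A,r)$ are $\pm\det B'$ times distinct $l\times l$ minors of $\hat A$, where
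\[
l=\sum_{j\in S}(N_j-k_j)+\sum_{j\notin S}k_j=o(N).
\]
So $w_\bk\le|\det B'|^2\binom Nl\|\hat A\|^{2l}\le|\det B'|^2e^{o(N)}$. Thus $R=L_S$ on the gap, and the gap is one of those found above.

\section{}
In this section we show that the second moment determines the typical size of $h(U)=\det(B-UA)$. Let $\langle\cdots\rangle_0$ be the average over any one connected component of the group. There are $2^m$ components in the real case and one in the complex case.

\begin{proposition}\label{pr:avg}
Let $A,B$ be arbitrary matrices with $\langle|h|^2\rangle_0>0$, and let $L\ge\log\langle|h|^2\rangle$. For large $N$ and $0<t\le c$,
\[
\big\langle\,\big|\log|h|^2-L\big|\,\big\rangle_0\le\frac{2\,(L-\log\langle|h|^2\rangle_0)+C\sqrt N}{t}+CtN,
\]
where $c$ and $C$ depend only on $f_1,\dots,f_m$.
\end{proposition}

The proof combines a moment comparison with martingale concentration, a device due to Frieze \cite{fri}.

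Step 1. Let $\Xi$ be block diagonal, with independent centred circular complex Gaussian entries of variance $v=N^{-3/2}$. Put
\[
g(X)=\mathbb E_\Xi|h(X+\Xi)|^2\ge|h(X)|^2.
\]
The law of each block of $U+\Xi$ is invariant under signed permutations on both sides, so distinct minors are orthogonal. Given $U$, the rows are independent and have mean square norm at most $1+N^{-1/2}$. By the Cauchy--Binet formula and Hadamard's inequality, a minor of type $\bk$ has mean square at most $(1+N^{-1/2})^{|\bk|}\binom{\bN}{\bk}^{-1}$. Hence
\begin{align}\label{eq:g}
\langle g\rangle\le e^{\sqrt N}\langle|h|^2\rangle.
\end{align}

Step 2. We show that $\log g$ is Lipschitz. Let $H$ be a direction in block $j$, and condition on the other blocks of $\Xi$. After unitary changes of basis on the left and right, $H$ is diagonal and
\[
h(X+\Xi)=\sum_{I,J}\beta_{IJ}\det(\Xi_j)_{IJ},\qquad
\mathbb E|h|^2=\sum_{I,J}|\beta_{IJ}|^2\,|I|!\,v^{|I|}.
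\]
The coefficient of $\det(\Xi_j)_{IJ}$ in $\partial_Hh$ is $\sum_{i\notin I\cup J}\pm H_{ii}\,\beta_{I\cup\{i\},J\cup\{i\}}$. By the Cauchy--Schwarz inequality,
\[
\mathbb E|\partial_Hh|^2\le\|H\|_{HS}^2\sum_{I,J\ne\emptyset}|\beta_{IJ}|^2\,|I\cap J|\,(|I|-1)!\,v^{|I|-1}
\le v^{-1}\|H\|_{HS}^2\,\mathbb E|h|^2 .
\]
So $|\partial_Hg|\le2v^{-1/2}\|H\|_{HS}\,g$, and $\log g$ has Lipschitz constant at most $CN^{3/4}$.

On a product of unitary groups or components of orthogonal groups, each of size at least $n$, a function with Hilbert--Schmidt Lipschitz constant $\mathrm{Lip}$ exceeds its mean by $x$ with probability at most $\exp(-(n-2)x^2/(24\,\mathrm{Lip}^2))$ \cite[Theorem 5.17]{mec}. This gives $\langle g^2\rangle_0\le e^{C\sqrt N}e^{2\langle\log g\rangle_0}\le e^{C\sqrt N}\langle g\rangle_0^2$. With $\langle g\rangle_0\le2^m\langle g\rangle$ and Eq.\eqref{eq:g}, we get
\begin{align}\label{eq:four}
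\langle|h|^4\rangle_0\le e^{C\sqrt N}\langle|h|^2\rangle^2 .
\end{align}

Step 3. By the subgroup algorithm \cite{ds}, a Haar matrix of size $n$ is a product $O_n\cdots O_1$, where
\[
O_k=1-\frac{(e_k-\xi_k)(e_k-\xi_k)^*}{1-\xi_k^*e_k}.
\]
Here $e_k$ is the $k$-th basis vector, and the $\xi_k$ are independent uniform unit vectors in the first $k$ coordinates. In the real case $O_1=\diag(\pm1,1,\dots,1)$, and choosing a component means fixing this sign. So $\log|h|^2$ is a function of at most $N$ independent vectors, each uniform on a sphere of dimension at least one. A determinant is affine under a rank-one change. Therefore, as a function of one vector $\xi$, $h$ is a ratio of two polynomials of degree at most two in the real coordinates of $\xi$.

Replace $\xi$ by an independent copy $\xi'$, and let $\Delta$ be the resulting change of $\log|h|^2$. Both points lie on a random great circle, and given that circle each of them is uniform on it. Since $h\ne0$ almost everywhere on the component, neither polynomial vanishes identically on the circle, almost surely. There the modulus of each polynomial is a constant times a product of at most four factors
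\[
|e^{i\theta}-\zeta|/\max(1,|\zeta|).
\]
The constants cancel in $\Delta$. Each factor is at most $2$, and its inverse square root has bounded mean, uniformly in $\zeta$. By H\"older's inequality, $\mathbb Ee^{c|\Delta|}\le C$ conditionally on the other vectors.

By Jensen's inequality, the same conditional bound holds for the increments of the Doob martingale of $\log|h|^2$. Hence $\chi(t)=\log\langle|h|^{2t}\rangle_0$ satisfies
\begin{align}\label{eq:mart}
\chi(t)\le t\langle\log|h|^2\rangle_0+Ct^2N,\qquad 0<t\le c.
\end{align}

Step 4. Rescale $h$ so that $L=0$. Then $\chi(1)\le m\log2$, and $\chi(2)\le C\sqrt N$ by Eq.\eqref{eq:four}. Since $\chi$ is convex, for $0<t<1$ we have
\[
\chi(t)\ge(2-t)\chi(1)-(1-t)\chi(2)\ge2\chi(1)-C\sqrt N.
\]
Together with Eq.\eqref{eq:mart}, this gives $-\langle\log|h|^2\rangle_0\le(-2\chi(1)+C\sqrt N)/t+CtN$. The positive part of $\log|h|^2$ has mean at most $\langle|h|^2\rangle_0\le2^m$. This proves Proposition \ref{pr:avg}.

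\section{}
In this section we treat the mean $M$ and complete the proof of Theorem \ref{th:law}.

Step 1. We claim that if $\mathrm{rank}(B-B')\le\kappa$, then
\begin{align}\label{eq:rank}
Z_{A,B'}(\bu)\,Z_{A,B}(0)\le e^{C(\kappa\|\bu\|+\log N)}\,Z_{A,B}(\bu)\,Z_{A,B'}(0),
\end{align}
where $C$ depends only on $m$. Both sides are continuous in the matrices. Perturbing $A$, and perturbing $B$ and $B'$ by a common matrix, we may assume that both pairs are generic. It then suffices to show that $N|\partial_jG_{A,B}-\partial_jG_{A,B'}|\le C\kappa$.

Let $F,F'$ be the functions of appendix A for the two pairs. Multiply the row block $a$ of $\binom AB$ by $e^{x_a/2}$, and consider the orthogonal projection onto the range of the resulting matrix. The trace of its diagonal block $a$ is $\partial_aF(x)$. The ranges for $B$ and $B'$ share a subspace of dimension at least $N-\kappa$. So $|\partial_aF-\partial_aF'|\le\kappa$ everywhere.

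Fix $\bu$, and let $\phi,\phi'$ be the minimizers in Eq.\eqref{eq:G} for the two pairs. Let $\mathbf n(\cdot)$ be the gradient map of $F$. Then $\|\mathbf n(\phi')-\mathbf n(\phi)\|_1\le2m\kappa$. The image of $\mathbf n(\cdot)$ is convex, so we can join $\phi$ to $\phi'$ in unit time by a smooth path along which $\mathbf n$ moves linearly.

Put $\ell_j=\ell_{\bar j}=\dot\phi_j$. For any real $\theta$, summing Eq.\eqref{eq:lap} over the indices with $\ell_a>\theta$ gives
\[
\sum_{\ell_a>\theta\ge\ell_b}\omega_{ab}(\ell_a-\ell_b)=\sum_{j:\,\dot\phi_j>\theta}\dot n_j\le2m\kappa .
\]
All terms on the left are nonnegative, so $\omega_{ab}|\ell_a-\ell_b|\le2m\kappa$ for all $a,b$. By Eq.\eqref{eq:lap}, $\partial_jF$ changes by at most $4m^2\kappa$ along the path. Eq.\eqref{eq:der} now proves the claim.

Step 2. It is enough to prove Theorem \ref{th:law} along subsequences on which $G_{A,1}$ converges locally uniformly to some $G$. By appendix A, $G$ is nonnegative and convex, and $G-\|\bu\|^2/2$ is concave. Hence $G$ is differentiable.

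Let $\kappa=\mathrm{rank}\,M$ and take $B=z-M$ in Eq.\eqref{eq:CB}. A determinant containing more than $\kappa$ rows of $M$ vanishes. So
\[
h_z:=\det(z-W)=\sum_\bk\sum_{l=0}^\kappa z^{N-|\bk|-l}\,h_{\bk,l}(U),
\]
where $h_{\bk,l}$ is a combination of minors of type $\bk$, and is zero if $l>N-|\bk|$. Let $\gamma_\bk$ be the average of $c_\bk(A,\zeta-M)$ over the circle $|\zeta|=1$. By Parseval's identity,
\[
\gamma_\bk=\binom{\bN}{\bk}\sum_l\langle|h_{\bk,l}|^2\rangle .
\]
On this circle $Z_{A,\zeta}=Z_{A,1}$. Apply Eq.\eqref{eq:rank} in both directions to the matrices $\zeta$ and $\zeta-M$, and average over $\zeta$. With the positive constant $\gamma=\sum_\bk\gamma_\bk/Z_{A,1}(0)$, we obtain
\[
\frac1N\log\sum_\bk\frac{\gamma_\bk}{\gamma}\,e^{\bk\cdot\bu}\to G(\bu).
\]
The same limit holds with $c_\bk(A,1)$ in place of $\gamma_\bk/\gamma$.

Since $G$ is finite and differentiable, the G\"artner--Ellis theorem \cite{dz} applies. Both families of weights, placed at the points $\bk/N$, satisfy the large deviation bounds with rate $G^*$, the Legendre transform of $G$. Also $N^{-1}\log\binom{\bN}{\bk}=\mathcal H(\bk/N)+o(1)$ uniformly, for a continuous function $\mathcal H$. Varadhan's lemma gives
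\begin{align}\label{eq:var}
R_A(s)\to R(s):=\sup_\bt\big[(1-|\bt|)s-G^*(\bt)-\mathcal H(\bt)\big].
\end{align}

From now on let $|z|^2=e^{s_N}$, where $s_N\to s$. The factors $|z|^{-l}$ and the number of values of $l$ are $e^{o(N)}$. So the same lemma gives, uniformly on this circle,
\begin{align}\label{eq:upper}
\log\langle|h_z|^2\rangle\le\log\gamma+NR(s)+o(N).
\end{align}

Step 3. We prove a matching lower bound on each component of the group:
\begin{align}\label{eq:lower}
\oint\log\langle|h_z|^2\rangle_0\ge\log\gamma+NR(s)-o(N),
\end{align}
where $\oint$ is the average over $\arg z$.

Choose $\bt$ attaining the supremum in Eq.\eqref{eq:var} up to an error less than $\epsilon$. Since $G\ge0$, we have $G^*(0)\le0$. By convexity we may replace $\bt$ by $\theta\bt$ with $\theta<1$ close to $1$. We can therefore assume that
\begin{align}\label{eq:hyper}
2\sum_{j\in S}t_j\ne f(S)\quad\text{for every nonempty }S.
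\end{align}
The large deviation lower bound provides $\bk$ and $l$ with $\bk/N\to\bt$ and
\begin{align}\label{eq:term}
|z|^{2(N-|\bk|-l)}\langle|h_{\bk,l}|^2\rangle\ge\gamma\,e^{N(R(s)-\epsilon-o(1))}.
\end{align}
Consider the polynomial $\pi(z)=\langle h_z\overline{h_{\bk,l}}\rangle_0$.

In the real case, $\langle\cdots\rangle_0$ is the full average with weight $\prod_j(1\pm\det U_j)$. By Jacobi's identity, multiplication by $\prod_{j\in S}\det U_j$ turns minors of type $\bk$ into minors of type $\bk^S$, where $k_j$ is replaced by $N_j-k_j$ for $j\in S$. So only the types $\bk^S$ contribute to $\pi$. By Eq.\eqref{eq:hyper}, for $S\ne\emptyset$ and large $N$ the numbers $|\bk^S|$ and $|\bk|$ differ by more than $\kappa$. In the complex case only $\bk$ itself contributes.

In both cases, $\pi$ has at most $2^m(\kappa+1)$ nonzero terms, and its coefficient of $z^{N-|\bk|-l}$ is
\[
\langle|h_{\bk,l}|^2\rangle_0=\langle|h_{\bk,l}|^2\rangle .
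\]
A theorem of Dobrowolski and Smyth \cite{dsm} says that, for a complex polynomial with at most $n$ nonzero terms, the geometric mean of its modulus on the unit circle is at least $2^{-n}$ times the modulus of each coefficient. Apply this to $\pi$, after rescaling $z$. The loss is $e^{o(N)}$ because $\kappa=o(N)$. Since
\[
\langle|h_z|^2\rangle_0\ge|\pi(z)|^2/\langle|h_{\bk,l}|^2\rangle
\]
and $\epsilon$ is arbitrary, Eq.\eqref{eq:term} gives Eq.\eqref{eq:lower}.

Step 4. Apply Proposition \ref{pr:avg} with $L$ equal to the right side of Eq.\eqref{eq:upper}. Average over $\arg z$, use Eq.\eqref{eq:lower}, and let $N\to\infty$ and then $t\to0$. Averaging over the components, we find
\[
\oint\Big\langle\,\Big|\frac1N\log|\det(z-W)|^2-\frac{\log\gamma}N-R_A(\log|z|^2)\Big|\,\Big\rangle\to0.
\]
The convergent sequence $s_N$ was arbitrary, so this holds uniformly for $|z|$ in compact subsets of $(0,\infty)$.

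Let $\varphi$ be smooth, compactly supported and constant near the origin. Integrate against $\nabla^2\varphi/4\pi$, which is supported in an annulus. The constant $\log\gamma$ drops out, and we obtain $\int\varphi\,d\rho_W-\int\varphi\,d\nu_A\to0$ in probability. Such functions are dense among the continuous functions vanishing at infinity. Tightness of $\nu_A$ extends the conclusion to all bounded continuous functions. This completes the proof.

\end{document}
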